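# Delay and Throughput Limits of Slotted 1-Persistent CSMA with Arbitrary Retransmission Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far slotted 1-persistent CSMA can be improved by changing the scheduling of collided packets. The network has $n$ buffered nodes with equal Poisson inputs, unit-length packets and propagation delay $a$. Collisions last as long as successes, and every head-of-line packet makes its first attempt at the first opportunity. Let $\rho<1$ be the load, and let $\rho_*\approx0.8065$ solve $\rho=(1+\rho)e^{-\rho}$. Up to absolute constants, the least mean delay over all retransmission rules, including centralized ones, is $n^{2/3}$ when $|\rho-\rho_*|\le n^{-2/3}$. It is $1/(\rho_*-\rho)$ below this window and $n\sqrt{\rho-\rho_*}/(1-\rho)$ above it. A distributed rule has delay $O(1/(\rho_*-\rho))$ whenever $\rho_*-\rho$ exceeds a constant multiple of $\sqrt a+1/n$. For an infinite population with idle/success/collision feedback, the maximum stable throughput of distributed rules is $\rho_*-\kappa\sqrt a+o(\sqrt a)$ as $a\to0$, with an explicit constant $\kappa\approx0.28$.

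## 1 Introduction

In Carrier Sense Multiple Access (CSMA), a node listens to a shared channel before sending. Under the 1-persistent protocol (1P-CSMA), a packet that reaches the head of its queue is sent as soon as the channel is free. Two packets that become ready during the same transmission are therefore certain to collide. The designer's remaining choice is when to send collided packets again.

Kleinrock and Tobagi [2] derived the classical throughput curve of 1P-CSMA by treating all attempts as a Poisson stream, and Takagi and Kleinrock [3] extended it to finite populations. Its maximum tends to $0.538$ as $a\to0$. Wong, Yin and Lee [1] added input buffers and $K$-Exponential Backoff. Treating the queues as independent, they recovered the same curve and found a bounded delay region whose maximum throughput lies slightly below the peak. Later work such as [4] optimizes backoff parameters in related models. Protocols that may defer first attempts can approach throughput one [5], [6], but they give up 1-persistence.

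Rigorous limits are better understood without carrier sensing. Aldous [7] proved that binary exponential backoff is unstable for an infinite population, and Goldberg and Lapinskas [8] proved this for every backoff sequence. With $n$ buffered nodes, superlinear polynomial backoff is stable at every load below one [9]. The closest delay bound is that of Raghavan and Upfal [10], who showed that long delays are unavoidable for a class of backoff-style protocols at sufficiently high load.

The aim of this paper is to find the limits of 1P-CSMA over *all* retransmission rules, without an independence approximation. For symmetric Poisson inputs, we determine the optimal mean delay up to absolute constants at every $n\ge2$ and every load below one. The lower bound allows the scheduler to see all queues, and the matching rule is centralized. Delay can stay bounded as $n$ grows exactly when the load is below $\rho_*\approx0.8065$. Distributed rules approach this threshold as $a\to0$, and for an infinite population we find their optimal rate of approach, including the constant.

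For an infinite population, the bare inequality $\rho\le\rho_*$ is an easy analogue of the familiar bound $\lambda\le e^{-\lambda}$ for Aloha with immediate first transmission, whose root $0.567$ also appears in [9]. Our contributions are the delay law with buffers and the exact $\sqrt a$ term. The distributed rules adapt stack and tree algorithms [11]–[13] and splitting by arrival time [5]. The converse for an infinite population uses a genie of the kind introduced by Molle [14].

Sections 2 and 3 present the channel model and a drift identity for the buffers. Section 4 proves the delay lower bound. Section 5 gives the constructions and treats the infinite population, and section 6 concludes.

## 2 Channel Model of Slotted 1P-CSMA

Time is divided into *rounds*. A round without a transmission is idle and lasts $a$, where $0<a\le1$. Any other round is busy and lasts $1+a$. A busy round with one sender is a success, and that packet leaves at the end of the round. Following [1], a round is of Type II if the preceding round was busy, and of Type I otherwise.

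The $n$ nodes start empty and receive independent Poisson streams of rate $\hat\lambda/n$, in place of the Bernoulli streams of [1]. The mean numbers of arrivals in a busy round and in an idle round are
$$\rho=(1+a)\hat\lambda,\qquad \alpha=a\hat\lambda .$$
For finite $n$ we assume $0<\rho<1$. A head-of-line (HOL) packet is *fresh* if it has never been sent, and *backlogged* otherwise.

**Persistence Condition (PC):** *Every HOL packet that is fresh at the start of a round is sent in that round.*

This includes a packet promoted by its predecessor's success. A *rule* is any choice, possibly randomized, of the backlogged packets to send in each round. It may use the entire past and present state of the network. $K$-Exponential Backoff is such a rule, since a phase-0 packet is sent with probability one.

Let $Q(\tau)$ be the number of packets present at time $\tau$. We define the mean delay through Little's formula:
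$$D=\limsup_{\tau\to\infty}\frac1{\hat\lambda\tau}\,E\int_0^\tau Q(s)\,ds .$$
A rule is *stable* if $\liminf EQ(\tau)/\tau=0$. This holds whenever $D<\infty$.

At the start of round $t$, let $Q$, $N$ and $F$ count the packets, the nonempty nodes and the fresh HOL packets. We omit the index $t$, use a prime for the next round, and write $\Delta$ for increments. In a busy round exactly one of the following indicators equals one:

- $R$: a success by a node that held at least two packets at the start of the round;
- $L$: a success by a node that held one packet;
- $C$: a forced collision, meaning $F\ge2$;
- $X$: any other collision.

Put $B=R+L+C+X$, and let $A$ count the arrivals in the round. Among the $n-N+L$ nodes that are empty or are delivering their last packet, let $U$ count those that receive an arrival. Then
$$Q'=Q+A-R-L,\qquad N'=N+U-L,\qquad F'=U+R. \tag{1}$$
We write $E_t$ for expectation given the past and the senders of round $t$. Constants $c,c_i$ and those in $O(\cdot)$ are absolute unless stated otherwise.

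For a stable rule, choose $\tau_j\to\infty$ with $EQ(\tau_j)=o(\tau_j)$. For a per-round quantity $Y$, define
$$\langle Y\rangle=\lim_j\frac{1+a}{\tau_j}\,E\sum_{\text{rounds starting before }\tau_j}Y ,$$
passing to a subsequence along which the limits we use exist. Counting time and packets gives
$$\rho\langle B\rangle+\alpha\langle1-B\rangle=\rho=\langle R+L\rangle,\qquad \rho\le\langle B\rangle\le1,\qquad \hat\lambda D\ge\langle BQ\rangle . \tag{2}$$
In particular, $D\ge1$.

## 3 Queuing Model of Input Buffers

An arrival at a nonempty node does not contend at once, so a backlog shields the channel from fresh traffic. To measure this effect, put
$$p(\mu)=\mu e^{-\mu},\qquad h(\mu)=1-(1+\mu)e^{-\mu},$$
$$\mu_k=\rho\Big(1-\frac kn\Big),\qquad u_k=\frac1{1+p(\mu_k)} .$$
Define the workload
$$Z=Q-N+\sum_{k=1}^Nu_k+u_NC .$$
Since $0.7\le u_k\le1$, we have $0.7Q\le Z\le Q+1$. The weights are chosen so that the drift of $Z$ is essentially the same whichever queue is served.

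**Theorem 1.** Under every rule, $0.7A-B\le\Delta Z\le2A$. In a busy round,
$$E_t\Delta Z=\rho-\Lambda(\mu_N)+u_NX+O(1/n),\qquad \Lambda(\mu)=\frac{1+\mu+\mu^2}{e^\mu+\mu}. \tag{3}$$

Proof: The inequalities follow from (1) and $C'\le U\le A$. Write $u=u_N$ and $\mu=\mu_N$, and evaluate $p$ and $h$ at $\mu$. Since $|u_{k+1}-u_k|\le1/n$,
$$\Delta Z=A-U-R+u(U-L+C'-C)+O\big((U+1)^2/n\big).$$
In a busy round, $U$ is binomial with parameters $n-N+L$ and $1-e^{-\rho/n}$. Its mean is $\mu+O(1/n)$, and its law is within total variation distance $O(1/n)$ of the Poisson law of mean $\mu$. Hence $E_tC'=h+pR+O(1/n)$. Using $1-up=u$,
$$E_t\Delta Z=\rho-up\mu+uh-u(R+L+C)+O(1/n).$$
Now substitute $R+L+C=1-X$ and $u(1-h+p\mu)=\Lambda(\mu)$. □

Differentiation gives
$$\frac{d\Lambda}{d\mu}=\frac{(1-\mu)(\mu e^\mu-1-\mu)}{(e^\mu+\mu)^2}.$$
The second factor in the numerator has a single, simple positive zero, namely $\rho_*$. Substitution shows that $\Lambda(\rho_*)=\rho_*$. The derivative is below $1/2$ on $[\rho_*,1]$. With $x_\pm=\max(\pm x,0)$, it follows that for $0\le\mu\le1$,
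$$c_1(\mu-\rho_*)^2\le\Lambda(\mu)-\rho_*\le c_2(\rho_*-\mu)_+^2+\tfrac12(\mu-\rho_*)_+ . \tag{4}$$

Thus $\Lambda$ is minimized at its own fixed point. At load $\rho_*$, a backlog of $N$ nodes produces a restoring drift of order only $(N/n)^2$. This is the source of the exponent $2/3$ below.

## 4 Bounded Delay Region

Put $\varepsilon=\rho-\rho_*$ and $\gamma=1-\rho$, and define
$$\varphi=\begin{cases}1/|\varepsilon|,&\varepsilon\le-n^{-2/3},\\ n^{2/3},&|\varepsilon|\le n^{-2/3},\\ n\sqrt\varepsilon,&\varepsilon\ge n^{-2/3}.\end{cases}$$
Note that $1\le\varphi\le n$. A central scheduler exempt from PC has the M/D/1 delay, of order $1/\gamma$. Theorems 2 and 3 show that PC multiplies the optimal delay by a factor of order $\varphi$.

**Theorem 2.** For $n\ge2$, $0<a\le1$ and $0<\rho<1$, every rule satisfies $D\ge c\varphi/(1-\rho)$.

Proof: Assume $D<\infty$. If $\rho<1/2$, the claim follows from $D\ge1$, so let $\rho\ge1/2$.

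*Step 1: $D\ge c\varphi$.* Let $z=\theta\varphi$ for a small constant $\theta$. In a busy round with $Z\le z$ we have $N\le2z$, so (3) and (4) give
$$E_t\Delta Z\ge\tfrac12\varepsilon_+-c_3\big(\varepsilon_-+z^2/n^2+1/n\big).$$
If $\varepsilon\ge n^{-2/3}$, the first term absorbs $c_3z^2/n^2=c_3\theta^2\varepsilon$. Otherwise $z\varepsilon_-\le\theta$ and $z^3/n^2\le\theta$. In both cases $z/n\le\theta$, and therefore
$$zE_t\Delta Z\ge-3c_3\theta. \tag{5}$$

Let $f(y)=\int_0^y\min(x,z-x)_+\,dx$. This function is bounded and nondecreasing, and it equals $y^2/2$ on $[0,z/2]$. Its derivative is 1-Lipschitz and vanishes beyond $z$. In an idle round, $\Delta f(Z)\ge0$.

In a busy round, (5) bounds the mean first-order term of $\Delta f(Z)$ below by $-3c_3\theta$. The remainder is always at least $-(\Delta Z)^2/2$, and it equals $(\Delta Z)^2/2$ when $Z\le z/4$ and $\Delta Z\le z/4$. Theorem 1 gives $E_t(\Delta Z)^2\ge\Pr\{A\ge3\}\ge c_4$. It also gives $E_t[(\Delta Z)^2;\Delta Z>z/4]\le c_4/4$ once $z$ exceeds a constant $z_0\ge8$. For small $\theta$ and $z\ge z_0$, we obtain
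$$E_t\Delta f(Z)\ge B\big(c_4/8-c_5\mathbf 1\{Z>z/4\}\big).$$
The left side averages to zero, and $\langle B\rangle\ge1/2$. Hence $\langle B\mathbf 1\{Z>z/4\}\rangle\ge c$, and (2) gives $D\ge c(z/4-1)$. If $z<z_0$, the bound $D\ge1$ suffices.

*Step 2: heavy load.* By (2), $\langle C+X\rangle\le\gamma$ and $\langle(1-B)U\rangle\le\gamma$. Since $N$ is bounded, $\langle L\rangle=\langle U\rangle$. In a busy round,
$$U\le(1-R)\mathbf 1\{U=1\}+UC' .$$
Here $\Pr\{U=1\}\le1-e^{-1}$. A binomial variable of mean at most one satisfies $E[U\mid U\ge j]\le j+1$, so $E_t[UC']\le3E_tC'$. Therefore
$$\langle L\rangle\le\gamma+(1-e^{-1})(\langle L\rangle+\gamma)+3\gamma,$$
which gives $\langle L\rangle\le14\gamma$.

Call a maximal sequence of consecutive successes a *run* if all but possibly the last have $R=1$. By PC, a run has a single sender, and it either ends with $L=1$ or is followed by a collision. Runs thus occur at rate at most $15\gamma$.

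Let $k$ be the sender's queue length at the start of a successful round, with $k=0$ in other rounds. During a run, this queue has drift $\rho/n-1\le-1/2$. By optional stopping, once $k\le\ell$ the run lasts at most $2\ell$ rounds in expectation. Successes with $k\le\ell$ therefore occur at rate at most $30\gamma\ell$. Taking $\ell=1/(120\gamma)$ gives $\langle k\rangle\ge1/(240\gamma)$ when $\rho\ge3/4$.

Finally, consider the sum of the squared queue lengths. Arrivals raise it at rate $\hat\lambda(2Q/n+1)$, and a departure lowers it by at least $2k-1$. The sum stays nonnegative, so
$$2\rho\hat\lambda D/n+\rho\ge2\langle k\rangle-\rho .$$
Thus $D\ge n(\langle k\rangle-1)\ge n/(480\gamma)$ when $\gamma\le1/480$. Step 1 covers all larger $\gamma$. □

## 5 Analysis of Retransmission Rules

### 5.1 Mean Delay of the Longest Queue Rule

Under the *longest queue rule*, one longest queue retransmits whenever $F=0$ and $Q>0$, with ties broken by index. There are no other retransmissions. Hence $X=0$, and a round is idle only when the network is empty.

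**Theorem 3.** For $n\ge2$, $0<a\le1$ and $0<\rho<1$, this centralized rule has $D=O(\varphi/(1-\rho))$.

Proof: *Step 1: $D=O(n/\gamma)$.* Mark a node when it collides, and remove the mark when it has a success with $L=1$. Let $M$ count the marked nodes. Every collision marks a new node, since it involves a node counted by $U$ in the preceding round.

Put $\ell=2/\gamma$. If the current round is a success by a marked node holding $k$ packets, let $\psi=(1-(k-1)/\ell)_+$. Otherwise let $\psi=0$. Set $W=Q-M+\psi$.

Suppose $Q\ge n(\ell+1)+1$. A queue selected by the rule in the next round holds at least $\ell+1$ packets. So $\psi'=0$ unless the present sender continues its run, in which case $\psi'\le\psi+1/\ell$. There are three cases:

- A collision raises $M$.
- A success that removes a mark lowers each of $Q$, $M$ and $\psi$ by one, apart from arrivals.
- Any other success removes a packet and leaves $M$ unchanged.

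In each case $\Delta W\le A-1+\gamma/2$. For smaller $Q$, we have $W'\le w_0+A$, where $w_0=n(\ell+1)+2$.

Observe the network only at busy rounds. After an idle period, it restarts with a number of packets stochastically at most $1+\mathrm{Poisson}(\alpha)$. Hence $(W-w_0)_+$ is stochastically dominated by the queue
$$x\mapsto(x-1+\gamma/2)_++\mathrm{Poisson}(\rho),$$
whose stationary law has all moments and mean $O(1/\gamma)$. The network can empty from every state, so the observed chain is positive recurrent.

For the rest of the proof, $E$ denotes its stationary expectation. All moments of $Q$ are finite, and $EQ=O(n/\gamma)$. Since $C'\le A$, the channel is busy for a fraction at most $2\rho$ of the time. It follows that $D=O(1+EQ)$.

*Step 2: the finer bound.* By Step 1, we may assume $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, for a large constant $n_0$ and a small constant $\varepsilon_0$. Stationarity of $Z^2$, together with (3) and (4), gives
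$$E\Big[Z\big(-\varepsilon+c_1(\varepsilon-\rho N/n)^2-c/n\big)\Big]\le O(1). \tag{6}$$
The right side accounts for squared increments and restarts. If $\varepsilon\le-n^{-2/3}$, then (6) yields $EZ=O(1/|\varepsilon|)$, as required.

Otherwise put $\eta=\max(\varepsilon,n^{-2/3})$. Since $(\varepsilon-\rho N/n)^2\ge N^2/(8n^2)-\eta^2$, we get
$$E[ZN^2]/n^2=O(1+\eta EZ). \tag{7}$$

It remains to compare $EZ$ with $EN$. Let $Y=Q-N$, so that $\Delta Y=A-U-R$ and $E_t(A-U)\le2N/n$. Stationarity of $Y^2$ gives
$$E[YR]\le2E[YN]/n+O(1).$$
If $Y\ge1$, $R=0$ and $A=0$, the next round serves a longest queue, with $Y'=Y$ and $R'=1$. Hence $E[YR]\ge e^{-1}E[Y(1-R)]$, and so $EY\le4E[YR]$. Using $8x\le\frac12+32x^2$, the inequality $Y\le Z$, and (7),
$$EY\le64E[ZN^2]/n^2+O(1)=O(1+\eta EZ).$$
Since $Z\le Y+N+1$, $N\ge1$ and $\eta$ is small, this implies $EZ=O(EN)$. Now (7), $Z\ge0.7N$ and Jensen's inequality give
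$$(EN)^3=O\big(n^2(1+\eta EN)\big).$$
Therefore $EQ=O(n^{2/3}+n\sqrt\eta)=O(\varphi)$. □

### 5.2 Mean Delay of Distributed Rules

Let $m=\lceil a^{-1/2}\rceil+1$. Under the *stack rule*, every busy round places $m$ new tickets on top of a stack. Each node that collided in that round picks one of them uniformly and independently. At the end of an idle round, the top ticket, if any, is removed and called. Its holders retransmit in the next round.

A backlogged node only needs to track the depth of its ticket. It adds $m$ for each busy round it hears and subtracts one for each idle round. The rule thus uses only carrier sensing and the node's own acknowledgments.

We also consider Geometric Retransmission, the case $K=1$ in [1]. As in the HOL chain of that paper, each backlogged packet is sent with probability $q$ at each opportunity.

**Theorem 4.** There is an absolute constant $c_0$ such that $D=O(1/(\rho_*-\rho))$ for

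(a) the stack rule, whenever $\rho\le\rho_*-c_0(\sqrt a+1/n)$;

(b) Geometric Retransmission with $q=\sqrt{a/n}$, whenever $\rho\le\rho_*-c_0(\sqrt{an}+1/n)$.

Proof: (a) Let $V$ count the uncalled tickets. Let $H$ be the sum of $(\text{holders}-1)_+$ over these tickets and the one just called. Put $\Gamma=2F$ in Type I rounds and $\Gamma=F^2/m$ in Type II rounds.

We define a majorant $\hat H\ge\Delta H$. Without a collision, take $\hat H=0$. In a Type II collision, $X=0$; take $\hat H=\Delta H\in[0,F]$, whose mean is at most $F^2/(2m)$. In a Type I collision, take $\hat H=F-\xi$, where $\xi$ indicates that at least two different tickets are drawn. Then $E_t\xi\ge1/2$. In all cases,
$$X+2E_t\hat H\le\Gamma. \tag{8}$$

Set $\Psi=Z+2H+\Gamma+5aV$, and let $\hat\Delta$ be $\Delta\Psi$ with $\Delta H$ replaced by $\hat H$. In a busy round, $E_t\Gamma'=O(1/m)$. So (3), (4) and (8) give
$$E_t\hat\Delta\le\varepsilon+O(1/n+1/m+am)\le-|\varepsilon|/2 .$$
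In an idle round with $V\ge1$, we have $E_t\hat\Delta\le4\alpha-5a\le-a$. In an idle round with $V=0$, we have $\Psi=0$.

Sum the inequality $\Psi'^2\le(\Psi+\hat\Delta)^2$ over the rounds starting before $\tau$:
$$|\varepsilon|\,E\sum B\Psi+2a\,E\sum(1-B)\Psi\le E\sum\hat\Delta^2. \tag{9}$$
Since $F'\le A+R$, the sums $E\sum A^4$ and $E\sum F^4$ are $O(\hat\lambda\tau+1)$. So is $E\sum B$, because successes and forced collisions are each bounded in number by arrivals, and $E\sum X\le E\sum\Gamma$ by (8). At most $m$ tickets are called per busy round, and each contributes $O(a^2)$. The right side of (9) is therefore $O(\hat\lambda\tau+1)$. Since $\Psi\ge0.7Q$, the claim follows.

(b) In a nonempty state, let $\beta$ be the probability that the round is busy. Then $\beta\ge q$, so $a\le\beta\sqrt{an}$. Also $\Pr\{X=1\}\le nq\beta=\beta\sqrt{an}$. By Theorem 1, $\Delta Z$ has mean at most $-\beta|\varepsilon|/2$ and second moment $O(\beta)$. The round has mean length at most $2\beta$.

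In the empty state, $E(\Delta Z)^2=O(\alpha)$. The bound on $\Pr\{X=1\}$ again gives $E\sum B=O(\hat\lambda\tau+1)$. Summing the increments of $Z^2$ proves the claim. □

Both rules pass the peak of the classical curve when $n$ is large and $a$ is small enough. That curve assumes that retransmissions accumulate throughout a transmission, as new arrivals do. These rules put few or no retransmissions into Type II rounds.

### 5.3 Stable Throughput of an Infinite Population

Now let every packet have its own node. A packet's *label* consists of its arrival time and a private random seed. All nodes observe whether each round is idle, a success or a collision. A *distributed rule* chooses a measurable set of labels from this common history, and the backlogged packets in the set retransmit. Let $\hat\lambda_{\max}(a)$ be the supremum of the rates at which some distributed rule is stable.

Let $P_k(s)$ be the probability that a Poisson variable of mean $s$ is at least $k$. Thus $P_0=1$, $P_1(s)=1-e^{-s}$ and $P_2=h$. Put $w_2(x)=e^{-x}$, $w_1(x)=xe^{-x}$ and $w_0(x)=h(x)$, and define
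$$I(\rho)=\int_0^\rho\sum_{k=0}^2w_k(x)\sqrt{P_k(\rho-x)}\,dx,\qquad \kappa=\frac{\sqrt{2\rho_*}\,I(\rho_*)}{1+\rho_*e^{-\rho_*}}\approx0.28. \tag{10}$$

**Theorem 5.** For an infinite Poisson population under PC,
$$\hat\lambda_{\max}(a)=\rho_*-\kappa\sqrt a+o(\sqrt a)\qquad(a\to0).$$
The same expansion holds if finite mean delay is required.

Proof: Let $g(\rho)=1-\rho-h(\rho)$. This decreasing function vanishes at $\rho_*$, with slope $-(1+\rho_*e^{-\rho_*})$. We measure a set of labels by its expected number of packets. The labels arriving in one busy round form a *cell*, of measure $\rho$. Fix a small $\delta>0$. Constants in this proof may depend on $\delta$.

*Upper bound.* For a stable rule, the counting in (2) still applies, and $\langle C\rangle\ge h(\rho)\langle B\rangle$. Hence
$$g(\rho)\langle B\rangle\ge\alpha\langle1-B\rangle+\langle X\rangle. \tag{11}$$
In particular, $\rho\le\rho_*$.

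Introduce a genie that discloses the arrivals of each round when it ends, with one exception. If a cell has at least two packets, the genie reports only this fact, and the cell becomes *open*.

In each round with $C=0$, the genie performs a *test*. It scans the enabled, undisclosed parts of the open cells in order of arrival time, disclosing them as it goes. It stops when it has found two packets or has exhausted those parts. If it finds two, then $X=1$.

The disclosures determine the outcome of every round, and hence every enabled set. By the strong Markov property of the Poisson process, the undisclosed parts of the open cells are conditionally independent. Each is in a state $(k,s)$: a Poisson process on a set of measure $s$, conditioned to have at least $k\in\{0,1,2\}$ points. All undisclosed packets are still in the network.

Define the *progress* of a scan as the integral, over the measure scanned, of
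$$\omega(k,s)=P_k(s)^{-1/2}\,\mathbf 1\{s>\delta\},$$
evaluated at the current state of the cell. Let $I_\delta(\rho)$ be the integral in (10) restricted to $x<\rho-\delta$.

After measure $x$ of an open cell has been scanned, in whatever order, its state is $(k,\rho-x)$ with probability $w_k(x)P_k(\rho-x)/h(\rho)$. A complete scan therefore has mean progress $I_\delta(\rho)/h(\rho)$. Cells open at rate $h(\rho)\langle B\rangle$. The mean progress remaining in state $(k,s)$ is $O(s)$, and such a cell holds at least $s$ undisclosed packets in expectation. Stability thus implies
$$\langle\text{progress}\rangle=I_\delta(\rho)\langle B\rangle. \tag{12}$$

Given the earlier disclosures, let $y$ be the mean progress of a test, and let $\pi$ be the probability that it finds two packets. Appendix 1 proves that $y\le\sqrt{2\pi}+c\pi$. Since $2\sqrt{\alpha\pi}\le\alpha+\pi$,
$$\sqrt{2\alpha}\,y\le\alpha+(1+c\sqrt{2\alpha})\pi .$$
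Averaging over rounds and applying (11) and (12), we get
$$g(\rho)\ge\sqrt{2\alpha}\,I_\delta(\rho)-O(a).$$
Expand $g$ at $\rho_*$, let $a\to0$, and then let $\delta\to0$. This proves the upper bound.

*Construction.* The nodes keep a common first-in, first-out list of jobs, each a sequence of tests. Every Type I round carries the next test on the list, if there is one. Type II rounds carry only fresh packets. There are two kinds of job.

- A Type II collision creates a *scan job*. It tests consecutive arrival-time intervals of the collided cell. If measure $s$ remains and $j$ of its tests have been busy, the next interval has measure $\sigma=\min\{s,\sqrt{2\alpha}\,r\}$, where $r=\max\{\delta,P_{(2-j)_+}(s)^{1/2}\}$.
- A Type I collision creates a *ticket job*. Each collider picks one of $m$ tickets uniformly, with $m$ as in section 5.2. The tickets are tested in turn.

To each busy round, attach the scan job of its cell, if any, and all ticket jobs descending from collisions in that job's tests. Let $S$ count the scan tests and $J$ the ticket jobs. The *children* of the round are the next round, if it is busy, and the busy tests of these jobs. Different families use independent cells, ticket draws and idle-round arrivals. The busy rounds therefore form Galton–Watson trees.

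Each test is joined by a Poisson number of fresh packets, of mean $\alpha$. Counting successes and collisions, the mean number of children is
$$\rho+h(\rho)+\alpha ES+(1+\alpha m)EJ. \tag{13}$$

Let $H_0$ be the sum of $(\text{senders}-1)_+$ over the scan tests. Consider the sum of $(\text{size}-1)$ over the pending ticket jobs of the family, which starts at $H_0$. Executing one job changes it by at most a $\mathrm{Poisson}(\alpha m)$ variable minus the indicator that two specified colliders pick different tickets. Hence $J$ is at most the time at which a random walk with these steps first hits zero. For small $a$, it follows that $J$ has all moments and
$$EJ\le\frac{EH_0}{1-1/m-\alpha m}=(1+o(1))EH_0 .$$

To bound $EH_0$, imagine scanning every cell, whether or not it collided. This can only increase $H_0$. Given the past, a test of measure $\sigma$ then has $\mathrm{Poisson}(\sigma+\alpha)$ senders. It contributes at most $(\sigma+\alpha)^2/2$ in expectation. Summing over the tests of the scan,
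$$EH_0\le\sqrt{\alpha/2}\;E\sum\sigma r+O(\alpha),$$
$$\alpha ES\le\sqrt{\alpha/2}\;E\Big[\mathbf 1\{\text{cell collided}\}\sum\sigma/r\Big]+\alpha .$$

Let $a\to0$ with $\rho\to\rho_*$. With probability tending to one, no fresh packet joins the scan and no interval contains two packets. The two sums are then bounded Riemann sums. With $r_k=\max\{\delta,P_k(\rho_*-x)^{1/2}\}$, the two expectations converge to
$$\int_0^{\rho_*}\sum_kw_k(x)r_k\,dx\le I(\rho_*)+\delta,\qquad \int_0^{\rho_*}\sum_kw_k(x)\frac{P_k(\rho_*-x)}{r_k}\,dx\le I(\rho_*).$$
So (13) is at most $1-g(\rho)+\sqrt{2\alpha}\,(I(\rho_*)+\delta/2+o(1))$.

Take $\hat\lambda=\rho_*-\kappa_1\sqrt a$ with any $\kappa_1>\kappa$. For small $\delta$ and then small $a$, the trees are subcritical.

The network regenerates at each idle round that finds the list empty. A cycle consists of that round, the resolution of its arrivals, and the trees rooted at the resulting busy rounds. Every other idle round in the cycle precedes a test. The number of rounds in a cycle therefore has a finite second moment. It also bounds the number of packets in the cycle, so the renewal-reward theorem gives $D<\infty$. □

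## 6 Conclusion

For symmetric Poisson inputs and small propagation delay, better retransmission scheduling extends the bounded delay region of slotted 1P-CSMA well beyond the classical peak of $0.538$. It can approach the load $\rho_*\approx0.8065$ with delay independent of the population. No rule satisfying PC can go further: the optimal delay has order $n^{2/3}$ at $\rho_*$ and order $n$ at each fixed load between $\rho_*$ and one. For an infinite population, distributed operation costs $\kappa\sqrt a+o(\sqrt a)$ in throughput. We have not determined the exact distributed capacity, or the best distributed delay near and above the threshold, at a fixed $a>0$.

## Appendix 1. Progress of a Single Test

We prove the inequality $y\le\sqrt{2\pi}+c\pi$ used in Theorem 5. Constants depend only on $\delta$.

Only cells with $s_i>\delta$ contribute progress, and the other cells can only increase $\pi$. Let $\sigma_i$ be the enabled undisclosed measure in such a cell, whose state is $(k_i,s_i)$. Put $\sigma=\sum_i\sigma_i$. Conditioning on at least $k_i$ points makes a Poisson process stochastically larger, so $\pi\ge h(\sigma)$.

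Suppose first that $\sigma>\delta/2$. The scan finds points with intensity at least one and stops at the second point. Its mean measure is therefore at most two. Since $\omega$ is bounded and $\pi\ge h(\delta/2)$, we get $y\le c\pi$.

Now suppose that $\sigma\le\delta/2$, and put $x_i=\sigma_iP_{k_i}(s_i)^{-1/2}$. Each $\log P_k$ is Lipschitz on $[\delta/2,1]$, and finding a point cannot increase $\omega$. Hence
$$y\le e^{c\sigma}\sum_ix_i. \tag{14}$$
For $j=0,1,2$, the probability that cell $i$ has exactly $j$ enabled undisclosed packets is
$$e^{-\sigma_i}\frac{\sigma_i^j}{j!}\,\frac{P_{(k_i-j)_+}(s_i-\sigma_i)}{P_{k_i}(s_i)}\ge e^{-c\sigma_i}\frac{x_i^j}{j!}.$$
The case $j=1$, $k_i=2$ uses $P_1(s)^2-P_2(s)=e^{-s}(s-1+e^{-s})\ge0$. The other cases follow directly from the Lipschitz bound.

By independence, the probability of exactly two enabled packets in these cells gives
$$\pi\ge\tfrac12e^{-c\sigma}\Big(\sum_ix_i\Big)^2 .$$
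Together with (14), this yields $y\le(1+O(\sigma))\sqrt{2\pi}$. Finally, $\pi\ge h(\sigma)\ge\sigma^2/4$, so $y\le\sqrt{2\pi}+O(\pi)$. □
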